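# Necessary and sufficient conditions for uniform strong consistency of the kernel estimator of the transition density for the second-order diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract:** A positive recurrent scalar diffusion, with $C^1$ drift and positive $C^2$ diffusion coefficient, is observed through its integral with step $\Delta\to0$ and horizon $n\Delta\to\infty$. We study the kernel estimator of the transition density with bandwidth $h\to0$, built from local means $k$ steps apart, where $k\Delta$ is bounded. The kernel is a symmetric Lipschitz density with compact support. Put $t=(k-1/3)\Delta$. We prove that $\sqrt t$ times the error in estimating the transition density at time $t$ tends to zero almost surely, uniformly on compact sets, if and only if
$$\frac{h^2}{t}\to0\quad\text{and}\quad r_n^2:=\sqrt t\,\log\frac1h\left(\frac1{nh^2}+\frac{\log(1+t/h^2)}{n\Delta}\right)\to0 .$$
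Neither stationarity nor a mixing rate is assumed. When these conditions hold and an explicit bias bound is $o(r_n)$, the normalized uniform error has exact order $r_n$ in probability. Sufficiency extends to kernels such as the Gaussian. These results correct and strengthen a pointwise consistency theorem of Li and Wang.

**Keywords:** kernel estimator; transition density; uniform strong consistency; second-order diffusion process; exact convergence rate

**Mathematics Subject Classification:** 62G07, 62G20, 62M05

## 1. Introduction

We consider the second-order, or integrated, diffusion process
$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\tag{1.1}$$
where $B$ is a standard Brownian motion. Only $Y$ is recorded, at the times $i\Delta$. The data therefore amount to the local means
$$\tilde X_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta}=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}X_v\,dv .$$
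Such data arise from integrated volatility, and from positions of a particle whose velocity is hidden.

Most work on this model concerns its coefficients. Gloter [1] and Gloter and Gobet [2] studied parametric inference. Nicolau [3] introduced kernel estimators of $\mu$ and $\sigma^2$. Their strong consistency was studied by Yang et al. [4], and their uniform rates by Ji and Zhu [5].

For the transition density, Comte and Marie [6] and Marie and Sacko [7] obtained $L^2$ risk bounds from independent, continuously observed copies of $X$. For model (1.1), Li, Wang and Tang [8] proposed a kernel estimator based on the pairs $(\tilde X_i,\tilde X_{i+1})$. Li and Wang [9, Theorem 3.1] stated its pointwise strong consistency for stationary $\rho$-mixing diffusions, under conditions that include $\Delta\log(1/\Delta)/h^4\to0$.

That statement needs a correction. It treats the target as a fixed bounded function, whereas consecutive observations have lag $\Delta$, and the transition density at that lag has height of order $\Delta^{-1/2}$. With this target, the conclusion fails on the diagonal (Remark 3.1). There are two natural repairs. One is to pair observations a fixed time apart. The other is to keep consecutive pairs and measure the error relative to the height of the density.

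We treat both repairs, and all lags between them, in one theorem. Under the assumptions of Section 2, it gives a necessary and sufficient condition for strong consistency uniformly on compact sets. At a fixed lag the condition is
$$nh^2/\log n\to\infty,\qquad n\Delta/\log^2(1/h)\to\infty ,$$
so $\Delta$ need not be small compared with any power of $h$. For consecutive pairs, the density that is estimated is the one at time $2\Delta/3$. We also find the exact order of the error when the bias bound is negligible.

Several ingredients have precedents.

- The factor $2/3$ for increments of local means is well known [1].
- Gaussian bounds for the density of a local mean were proved under global conditions in [2]. Lemma 4.2 is a local counterpart.
- For invariant densities in dimension two, a variance bound of order $1/(nh^2)+\log(1/h)/T$ appears in Amorino and Gloter [10]. A uniform upper bound of order $\log T/\sqrt T$ appears in Dexheimer, Strauch and Trottner [11]. Both concern directly observed mixing processes.
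- A squared logarithm also governs the thick points of planar Brownian motion [12].

Our moment bounds follow Kac's method [13]. Our lower bound adapts the second-moment method for mixtures of likelihood ratios [14]. We know of no earlier necessary and sufficient condition for the present problem.

Section 2 lists the assumptions and Section 3 states the results. Section 4 contains the lemmas and proofs. Section 5 gives examples, and Section 6 concludes.

## 2. Assumptions

Let the open interval $D$ be the state space of $X$, and let $p_s(y|x)$ be the density of $X_s$ given $X_0=x$. For an integer $k\ge1$ and $K_h=K(\cdot/h)/h$, put
$$\hat f(x,y)=\frac1n\sum_{i=1}^nK_h(x-\tilde X_i)K_h(y-\tilde X_{i+k}),\qquad \hat\pi(x)=\frac1n\sum_{i=1}^nK_h(x-\tilde X_i).$$
The estimator is $\hat p(y|x)=\hat f(x,y)/\hat\pi(x)$, with $0/0=0$. For $k=1$ it is the estimator of [8, 9]. The quantities $\Delta,h,k$ are deterministic and depend on $n$. We write
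$$T=n\Delta,\qquad \tau=k\Delta,\qquad t=\tau-\Delta/3 .$$

**Assumption 1.** *$\mu\in C^1(D)$, $\sigma\in C^2(D)$ and $\sigma>0$. The initial value $X_0$ is independent of $B$ and has any law on $D$.*

**Assumption 2.** *The scale density $\mathfrak s(x)=\exp(-\int_{x_0}^x2\mu/\sigma^2)$ is not integrable at either end of $D$, and $1/(\sigma^2\mathfrak s)$ is integrable on $D$.*

**Assumption 3.** *$K$ is a symmetric Lipschitz probability density supported in $[-1,1]$.*

**Assumption 4.** *$\Delta\to0$, $h\to0$, $T\to\infty$ and $\sup_n\tau<\infty$.*

**Remark 2.1.** Assumption 2 says that $X$ is positive recurrent, with invariant density $\pi\propto1/(\sigma^2\mathfrak s)$. The function $p_s(y|x)$ is positive and jointly continuous, solves the backward equation, and satisfies $\pi(x)p_s(y|x)=\pi(y)p_s(x|y)$; see [15, Section 4.11]. We do not use Assumptions 3, 4, 5 or 8(ii) of [9], or the moment condition in its Assumption 7. We do assume $T\to\infty$, which is not stated there.

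## 3. Main results

Throughout, $J\subset D$ is a compact interval of positive length. The maximum of $p_t$ on $J^2$ has order $t^{-1/2}$, so we define
$$\mathcal E_n(J)=\sqrt t\sup_{x,y\in J}|\hat p(y|x)-p_t(y|x)|,\qquad r_n^2=\sqrt t\,\log\frac1h\left(\frac1{nh^2}+\frac{\log(1+t/h^2)}{T}\right).$$

**Theorem 3.1.** *Under Assumptions 1–4, the following are equivalent.*

*(a) $\mathcal E_n(J)\to0$ almost surely for every $J$.*

*(b) $\mathcal E_n(J)\to0$ in probability for some $J$.*

*(c) $h^2/t\to0$ and $r_n\to0$.*

To state the rates, put $\beta_n=(h^2+\Delta)/t$. If $k$ is bounded, one may instead take $\beta_n=h^2/t+\sqrt\Delta$.

**Theorem 3.2.** *Suppose that Assumptions 1–4 and condition (c) hold.*

*(i) $\mathcal E_n(J)=O_P(\beta_n+r_n)$. If $h\le n^{-a}$ for some $a>0$, then $\mathcal E_n(J)=O_{a.s.}(\beta_n+r_n)$.*

*(ii) If $\beta_n=o(r_n)$, then $\lim_{\eta\downarrow0}\liminf_nP(\mathcal E_n(J)\ge\eta r_n)=1$.*

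The next result covers all kernels allowed in [9].

**Theorem 3.3.** *Under Assumptions 1, 2 and 4, condition (c) implies (a) for every Lipschitz probability density $K$ with $\int u^2K(u)\,du<\infty$ and $|u|K(u)\to0$ as $|u|\to\infty$.*

**Corollary 3.1 (fixed lag).** *Let Assumptions 1–4 hold with $k=\lceil t_0/\Delta\rceil$, where $t_0>0$. Then $\sup_{J^2}|\hat p-p_{t_0}|\to0$ almost surely if and only if*
$$nh^2/\log n\to\infty\quad\text{and}\quad T/\log^2(1/h)\to\infty .$$
*If these conditions hold and $h\le n^{-a}$ for some $a>0$, then*
$$\sup_{J^2}|\hat p-p_{t_0}|=O_{a.s.}\left(h^2+\Delta+\sqrt{\frac{\log n}{nh^2}}+\frac{\log n}{\sqrt T}\right).$$

**Corollary 3.2 (consecutive pairs).** *Let Assumptions 1–4 hold with $k=1$. Then $\sqrt\Delta\sup_{J^2}|\hat p-p_{2\Delta/3}|\to0$ almost surely if and only if*
$$h^2/\Delta\to0\quad\text{and}\quad nh^2/(\sqrt\Delta\log n)\to\infty .$$
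*In that case $\hat p(x|x)/p_\Delta(x|x)\to\sqrt{3/2}$ almost surely, and the corrected estimator*
$$\check p(y|x)=\sqrt{2/3}\;\hat p\big(x+\sqrt{2/3}\,(y-x)\,\big|\,x\big)$$
*satisfies $\sqrt\Delta\sup_{J^2}|\check p-p_\Delta|\le\mathcal E_n(J)+O(\sqrt\Delta)\to0$ almost surely.*

**Remark 3.1.** Assumption 8 of [9] forces $h^2/\Delta\to\infty$. We always have $\hat p\le\|K\|_\infty/h$, while $p_\Delta(x|x)\ge c\Delta^{-1/2}$ by Lemma 4.1. Under that assumption, therefore, $\hat p(x|x)-p_\Delta(x|x)\to-\infty$ on every sample path.

## 4. Lemmas and proofs

### 4.1. Lemmas

Fix compact intervals $J\subset J_1\subset J_2\subset D$, each in the interior of the next. Once proved, a lemma may also be applied with a larger interval in place of $J$.

Positive constants $c,C$ depend only on $\mu,\sigma$, these intervals, $\sup\tau$ and the Lipschitz constant of $K$. In statements for bounded $k$ they may also depend on $\sup k$. We always take $n$ large.

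Times denoted by $s$ lie in $(0,s_0]$, where $s_0=8+13\sup\tau$. Fix $\delta>0$ such that $2\delta\sqrt{s_0}$ is smaller than both $\operatorname{dist}(J,\partial J_1)$ and $\operatorname{dist}(J_1,\partial J_2)$.

We write $P_z$ for the law of $X$ started at $z$, $(\mathcal F_v)$ for its filtration, and $\gamma_s$ for the $N(0,s)$ density. The oscillation of $X$ on $[(i-1)\Delta,i\Delta]$ is $\operatorname{osc}_i$. Statements about densities of local means hold almost everywhere. The weight $\omega_s(u)=s/(s+u^2\wedge1)$ satisfies
$$\begin{gathered}cs\le\omega_s\le1,\qquad e^{-c(u^2\wedge1)/s}\le C\omega_s(u),\\ \omega_s(u+v)\le2(1+v^2/s)\,\omega_s(u),\qquad \int_{J_1}\omega_s(u-x)\,du\le C\sqrt s .\end{gathered}\tag{4.1}$$

Extend $\mu,\sigma$ from $J_2$ to $\mathbb R$ with the same smoothness, so that $\sigma>0$ everywhere, and $\mu=0$ and $\sigma=1$ outside a compact set. Call the resulting diffusion $X^\circ$. It has the same law as $X$ up to the exit time $\zeta$ from the interior of $J_2$.

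With the extended coefficients, let $F'=\sigma\circ F$ and $G'=(\mu/\sigma-\sigma'/2)\circ F$. By the formulas of Itô and Girsanov, the law of $X^\circ$ on $[0,s]$, started at $F(a)$, is the law of $F(a+W)$ weighted by
$$\exp\Big\{G(a+W_s)-G(a)-\tfrac12\int_0^s(G'^2+G'')(a+W_v)\,dv\Big\},\tag{4.2}$$
where $W$ is a Brownian motion. This weight lies in $[c,C]$ and equals $1+O(|W_s|+s)$. Also $c\le F'\le C$, and $F''$ and $F'''$ are bounded.

**Lemma 4.1.** *For $x\in J$, $z\in D$ and $j=0,1,2$,*
$$|\partial_x^jp_s(x|z)|\le Cs^{-(1+j)/2}\omega_s(x-z).$$
*For $x,z\in J$, the same bound holds for $\partial_z^jp_s$, we have $|\partial_sp_s|\le Cs^{-3/2}$, and*
$$p_s(x|z)=\gamma_s\big(F^{-1}(x)-F^{-1}(z)\big)/\sigma(x)+O(1).\tag{4.3}$$
*If moreover $|x-z|\le L\sqrt s$, then $p_s(x|z)\ge c_Ls^{-1/2}$.*

**Lemma 4.2.** *Let $g\ge1$ be an integer, $s=g\Delta$ and $x\in J$.*

*(i) For $z\in D$ and $u\ge0$, the $P_z$-density of $\tilde X_g$ at $x$, on the event $\{\operatorname{osc}_g\ge u\}$, is at most $Cs^{-1/2}\omega_s(x-z)e^{-c(u^2\wedge1)/\Delta}$.*

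*(ii) For each $L$ there are $L'$ and $c_L>0$ with the following property. If $z\in J$ and $|z-x|\le L\sqrt s$, then the density on the event $\{\operatorname{osc}_g\le L'\sqrt\Delta\}$ is at least $c_Ls^{-1/2}$.*

In the remaining lemmas we assume $h^2/\tau\to0$. For $x,y\in J$ put
$$\xi_i=K\Big(\frac{x-\tilde X_i}h\Big)K\Big(\frac{y-\tilde X_{i+k}}h\Big),\qquad \xi_i'=h\,p_t(y|x)\,K\Big(\frac{x-\tilde X_i}h\Big).$$

**Lemma 4.3.** *If $s=(i-1)\Delta\ge\tau$ and $z\in D$, then*
$$|E_z(\xi_i-\xi_i')|\le Ch^2\,(h^2/\tau+\alpha)\,(s\tau)^{-1/2}\omega_s(x-z)$$
*with $\alpha=1/k$. If $k$ is bounded, this also holds with $\alpha=\sqrt{\Delta/s}$.*

Define
$$m=1+\frac{h^2}\Delta\log\Big(1+\frac\tau{h^2}\Big),\qquad \varepsilon=\frac{h^2}{m\Delta},\qquad \Lambda=\frac T{\sqrt\tau},\qquad N=\varepsilon\Lambda .$$
Informally, the pairs falling in a square of side $h$ come in about $N$ clusters of size about $m$. We have
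$$r_n^2\asymp\frac{\log(1/h)}N,\qquad \varepsilon\le\min\Big\{\frac{h^2}\Delta,\frac1{\log(1+\tau/h^2)}\Big\},\qquad \varepsilon_1:=\varepsilon+\frac h{\sqrt\tau}\to0.\tag{4.4}$$
Put $\ell=\lceil k/2\rceil$ and $b=4\ell\Delta\in[2\tau,4\tau]$.

**Lemma 4.4.** *Let $I\subset\{1,\dots,12\ell\}$ consist of at most $\ell$ consecutive integers. Put $Z=Z(x,y)=m^{-1}\sum_I\xi_i$ and $Z'=m^{-1}\sum_I\xi_i'$. Let $w=\omega_\tau(x-z)$ if $\min I>\ell$, and $w=1$ otherwise.*

*(i) For integers $q\ge1$, $E_zZ^q\le C^qq!\,\varepsilon w$ and $E_zZ'^q\le C^qq!\,\varepsilon\varepsilon_1^{q-1}w$.*

*(ii) If $|I|=\ell$, $\min I>\ell$, $y=x$ and $|z-x|\le\delta\sqrt b$, then $E_z[Z(Z\wedge1)]\ge c\varepsilon$.*

*(iii) If $\min I>\ell$, $x'\in J$ and $d=|x-x'|\ge4h$, then*
$$E_z[Z(x,x)Z(x',x')]\le C\varepsilon^2\log(1+\tau/d^2)\,\{\omega_\tau(x-z)+\omega_\tau(x'-z)\}.$$

**Lemma 4.5.** *Let $(\mathcal G_j)$ be a filtration, let $\lambda>0$, and let $(U_j)$ be a finite sequence of random variables. Write $\bar U_j=E[U_j|\mathcal G_j]$.*

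*(i) Suppose that $U_j$ is $\mathcal G_{j+3}$-measurable and $E[|U_j|^q|\mathcal G_j]\le q!\,a^qv_j$ for $q\ge2$, with $v_j$ being $\mathcal G_j$-measurable. Then*
$$P\Big(\big|\textstyle\sum(U_j-\bar U_j)\big|>Ca(\sqrt{\lambda v}+\lambda),\ \sum v_j\le v\Big)\le6e^{-\lambda}.$$

*(ii) If $U_j\in[0,1]$ is $\mathcal G_{j+1}$-measurable, then with probability at least $1-2e^{-\lambda}$ we have $\sum U_j\le2\sum\bar U_j+\lambda$ and $\sum\bar U_j\le2\sum U_j+2\lambda$.*

Let $\mathcal L_v$ be the occupation density of $X$ on $[0,v]$, and set
$$\Omega_T=\{\pi(x)/2\le\mathcal L_v(x)/v\le2\pi(x)\text{ for all }x\in J_1,\ v\ge T/4\}.$$
We say that a statement holds *up to probability $p$* if the part of $\Omega_T$ on which it fails has probability at most $p$.

**Lemma 4.6.** *The events $\Omega_T$ increase to an event of probability one. If $x\in J$ and $T/2\le j_*s\le2T$, then up to probability $Ce^{-cT/\sqrt s}$,*
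$$\sum_{j=0}^{j_*}\omega_s(X_{js}-x)\le\frac{CT}{\sqrt s},\qquad \#\{j\le j_*:|X_{js}-x|\le\delta\sqrt s\}\ge\frac{cT}{\sqrt s}.$$

From now on let $\mathcal G_j=\mathcal F_{jb}$ and $w_j=\omega_\tau(X_{jb}-x)$. Let $A_j$ and $A_j'$ be the sums of $\xi_i/m$ and $\xi_i'/m$ over $4\ell(j+1)<i\le4\ell(j+2)$. Here $0\le j\le j_*$, and $j_*$ is the last index whose block lies in $[1,n]$. Both sums are $\mathcal G_{j+3}$-measurable.

The remaining indices, at the two ends of the sample, contribute $A_*$ and $A_*'$. By Lemma 4.4(i), $Ee^{c(A_*+A_*')}\le C$. We have
$$S:=\sum A_j+A_*=N\sqrt\tau\,\hat f(x,y),\qquad S':=\sum A_j'+A_*'=N\sqrt\tau\,p_t(y|x)\hat\pi(x).\tag{4.5}$$
By Lemma 4.6, up to probability $Ce^{-c\Lambda}$,
$$\sum w_j\le C_1\Lambda,\qquad \#\{j\le j_*:|X_{jb}-x|\le\delta\sqrt b\}\ge c\Lambda.\tag{4.6}$$

**Lemma 4.7.** *Let $1\le\lambda\le c\Lambda$. Up to probability $Ce^{-\lambda}$, the quantity $N^{-1}\big|\sum_jE[A_j-A_j'|\mathcal G_j]\big|$ is at most $C(h^2+\Delta)/\tau$. If $k$ is bounded, it is also at most $C\{h^2/\tau+\sqrt\Delta+(\lambda/\Lambda)^{1/3}\}$.*

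**Lemma 4.8.** *Let $1\le\lambda\le cN$. Up to probability $Ch^{-10}e^{-\lambda}$, we have $c\le\hat\pi\le C$ on $J$ and*
$$\mathcal E_n(J)\le C\big(\beta_n+\sqrt{\lambda/N}\big).$$

**Lemma 4.9.** *There are $a_0>0$ and a finite function $\Theta$ on $(0,a_0]$, with $\Theta(0+)=1$, such that the following holds. Let $a\le a_0$ and $\theta=\theta_n\in(0,1/2]$ satisfy $\beta_n=o(\theta)$, $\theta^2N\to\infty$ and $\theta^2N\le a\log(1/h)$. Then*
$$\liminf_nP(\mathcal E_n(J)\ge c\theta)\ge1/\Theta(a).$$

### 4.2. Proofs

**The proof of Lemma 4.1.** By (4.2), the transition density $p^\circ$ of $X^\circ$ satisfies (4.3) and $p_s^\circ(x|z)\le Cs^{-1/2}e^{-c(x-z)^2/s}$. Let $p^\dagger\le p^\circ$ be the density of the process killed at $\zeta$.

Let $S_0$ be the first entrance time into $J_1$. Let $S_{j+1}$ be the first entrance into $J_1$ after the first exit from the interior of $J_2$ that follows $S_j$. For almost every $x\in J$,
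$$p_s(x|z)=\sum_{j\ge0}E_z\big[p^\dagger_{s-S_j}(x|X_{S_j});\,S_j<s\big].$$
Since $P_z(\zeta>s_0)\ge c$ on $J_1$, we have $P_z(S_j<s)\le(1-c)^j$. Also $X_{S_j}\in\partial J_1$, unless $j=0$ and $z\in J_1$. Hence
$$p_s(x|z)=1_{J_1}(z)p_s^\dagger(x|z)+O(e^{-c/s}).$$
The same identity holds for $p^\circ$. This proves (4.3) and the bound for $j=0$.

By Remark 2.1, both $(s,z)\mapsto p_s(x|z)$ and $(s,x)\mapsto p_s(x|z)/\pi(x)$ solve the backward equation, and $\pi\in C^2$. The interior Schauder estimates [16, Chapter 3] apply on the cylinder $[s/2,s]\times[x-\delta\sqrt s,x+\delta\sqrt s]$. They bound the $j$th space derivative of a solution at $(s,x)$ by $Cs^{-j/2}$ times its supremum on the cylinder, and the time derivative by $Cs^{-1}$ times that supremum. With (4.1), this gives the derivative bounds.

The lower bound follows from (4.3) for small $s$, and from positivity and continuity otherwise. ∎

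**The proof of Lemma 4.2.** For $s\le1$, write $W_v=\sqrt s\,\Gamma\,\kappa(v/s)+R_v$ on $[0,s]$. Here $\kappa(v)=v\wedge(1-v)$, and $\Gamma\sim N(0,1)$ is independent of the process $R$.

Given $R$, the endpoint $F(a+W_s)$ does not depend on $\Gamma$. The integral $\int_0^sF(a+W_v)dv$ is increasing in $\Gamma$, with derivative of order $s^{3/2}$. An oscillation of at least $u$ requires $\sqrt s|\Gamma|\ge cu$ or $\|R\|_\infty\ge cu$. Changing variables in $\Gamma$ and using (4.2), we get for Borel $H\ge0$
$$E_z\Big[H\Big(\int_0^sX^\circ,X_s^\circ\Big);\ \operatorname{osc}_{[0,s]}X^\circ\ge u\Big]\le Cs^{-3/2}e^{-cu^2/s}\sup_y\int H(v,y)\,dv.\tag{4.7}$$

We claim that, for $z\in J_1$ and Borel $A\subset\mathbb R$,
$$P_z\Big(\int_0^sX\in A,\ \operatorname{osc}_{[0,s]}X\ge u\Big)\le C|A|\,s^{-3/2}e^{-c(u^2\wedge1)/s}.\tag{4.8}$$
On $\{\zeta>s\}$ this follows from (4.7). On $\{v<\zeta\le2v\}$, where $v=2^{-j}s$ and $j\ge1$, apply the Markov property at time $v$. It produces the function
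$$H(v',y)=P_y\Big(v'+\int_0^{s-v}X\in A,\ \zeta\le v\Big),\qquad\text{with}\quad \int H(v',y)\,dv'=|A|\,P_y(\zeta\le v).$$
If $|y-z|<\delta$, then $P_y(\zeta\le v)\le Ce^{-c/v}$. If $|X_v-z|\ge\delta$, we can use (4.7) on $[0,v]$ with $u=\delta$. So this event contributes at most $C|A|v^{-3/2}e^{-c/v}$. The sum over $j$ is at most $C|A|e^{-c/s}$, which proves (4.8).

Now let $z\notin J_1$ and $A\subset J$. On $\{\tilde X_1\in A\}$ the path visits $J$. It therefore hits $\partial J_1$ before time $\Delta$ and afterwards oscillates by at least $\delta$. Applying (4.8) from that hitting time gives $P_z(\tilde X_1\in A)\le C|A|e^{-c/\Delta}$.

Since $\operatorname{osc}_1\ge|\tilde X_1-z|$, it follows that for every $z\in D$ the density in (i) with $g=1$ is at most
$$C\Delta^{-1/2}e^{-c((x-z)^2\wedge1)/\Delta}\,e^{-c(u^2\wedge1)/\Delta}.\tag{4.9}$$
For $g\ge2$, integrate (4.9) against $p_{(g-1)\Delta}(\cdot|z)$. On $J_1$ use Lemma 4.1 and (4.1). Outside $J_1$ use $\Delta^{-1/2}e^{-c/\Delta}\le Cs^{-1/2}\omega_s$. This proves (i).

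For (ii) with $g=1$, restrict to the event $\|R\|_\infty\le\sqrt\Delta$, which has a fixed positive probability. The value of $\Gamma$ giving $\tilde X_1=x$ is then bounded in terms of $L$. The corresponding path has oscillation at most $L'\sqrt\Delta$, so it stays in $J_2$. Since $\partial_\Gamma\tilde X_1\le C\sqrt\Delta$, the bound follows. For $g\ge2$, integrate over $|X_{(g-1)\Delta}-x|\le\sqrt\Delta$ and use Lemma 4.1. ∎

**The proof of Lemma 4.3.** Write $\varphi=p_s(\cdot|z)$ and $\omega=\omega_s(x-z)$. Let $\chi$ be a smooth cutoff, equal to one on $J_1$ and supported in $J_2$.

*Step 1: one local mean.* In this step $s\ge\Delta$ suffices. Let $\Delta\le s'\le s$. Suppose that $|\psi|\le C$ on $D$, and that $|\psi^{(j)}|\le Cs'^{-j/2}$ on $J_2$ for $j\le2$. We show that the measure $E_z[\psi(X_{i\Delta});\tilde X_i\in\cdot\,]$ has density
$$\varphi(x)\psi(x)+O\big((\Delta/s')\,s^{-1/2}\omega\big)\quad\text{on }J.\tag{4.10}$$

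Replace $\varphi,\psi$ by $\chi\varphi,\chi\psi$, and replace $X$ by $X^\circ$ on the $i$th interval. Only paths with $\operatorname{osc}_i\ge\delta$ are affected. By (4.9), which also holds for $X^\circ$, the density changes by $O(\Delta^{-1/2}e^{-c/\Delta})$. This is within the error in (4.10).

Put
$$\varphi_1=((\chi\varphi)\circ F)F'e^{-G},\qquad \psi_1=((\chi\psi)\circ F)e^G,\qquad \Phi(a,u)=\frac1\Delta\int_0^\Delta F(a+uW_v)\,dv .$$
For $|u|\le1$ let $a(u)$ solve $\Phi(a(u),u)=x$, and define
$$H(u)=\frac{\varphi_1(a(u))\,\psi_1(a(u)+uW_\Delta)}{\partial_a\Phi(a(u),u)} .$$
By (4.2) and a change of variables in the starting point $a$, the density is $E[H(1)(1+O(\Delta))]$. Also $H(0)=\varphi(x)\psi(x)$.

Implicit differentiation gives $|a'|\le\|W\|_\infty$ and $|a''|\le C\|W\|_\infty^2$. By Lemma 4.1 and (4.1),
$$|H|\le C\Big(1+\frac{\|W\|_\infty^2}s\Big)\frac{\omega}{\sqrt s},\qquad |H''|\le C\,\frac{\|W\|_\infty^2}{s'}\Big(1+\frac{\|W\|_\infty^2}s\Big)\frac\omega{\sqrt s}.$$
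The symmetry $W\mapsto-W$ gives $EH(1)=\frac12E[H(1)+H(-1)]$. Taylor's formula now yields (4.10).

*Step 2: two local means.* We claim that $(\tilde X_i,\tilde X_{i+k})$ has density
$$\varphi(x)p_t(y|x)+O\big(\alpha(s\tau)^{-1/2}\omega\big)\quad\text{on }J^2.\tag{4.11}$$
First let $\alpha=1/k$. For $k=1$, the upper bounds in Lemmas 4.1 and 4.2 suffice.

For $k\ge2$, use (4.10) with $\psi=1$. It shows that the density of $\tilde X_k$ under $P_{z'}$ is $p_{\tau-\Delta}(y|z')+O(k^{-1}\tau^{-1/2})$, uniformly in $z'\in D$. Now apply the Markov property at time $i\Delta$, and then (4.10) with $\psi=\sqrt\tau\,p_{\tau-\Delta}(y|\cdot)$ and $s'=\tau$. Since $p_{\tau-\Delta}=p_t+O(\Delta\tau^{-3/2})$, we obtain (4.11).

*Step 3: bounded $k$.* The required error in (4.11) is now $O(\omega/s)$, and $\omega/s\ge c$. Replace $\varphi$ by $\chi\varphi$, and $X$ by $X^\circ$ on all $k+1$ intervals. A path is affected only if one of these intervals has oscillation at least $\delta/(k+1)$. Considering the first such interval and using (4.9), we see that the joint density changes by $O(\Delta^{-1}e^{-c/\Delta})$.

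Let a bar with index $j$ denote the mean over the $j$th interval. Then $\Gamma=\bar W_{k+1}-\bar W_1=\int f\,dW$, where
$$f(v)=\min\{v/\Delta,\,1,\,k+1-v/\Delta\},\qquad 0\le v\le(k+1)\Delta .$$
Hence $\operatorname{Var}\Gamma=(k-1/3)\Delta=t$. Write $W=\Gamma\kappa+R$ with $\kappa(v)=t^{-1}\int_0^vf$. The process $R$ is independent of $\Gamma$. The function $\kappa$ is bounded and nondecreasing, and $\bar\kappa_{k+1}-\bar\kappa_1=1$.

For fixed $R$, the map from $(a,\Gamma)$ to the two local means has Jacobian
$$\mathcal J=\frac1{\Delta^2}\int_0^\Delta\!\!\int_{k\Delta}^{(k+1)\Delta}F'(a+W_u)F'(a+W_v)\,(\kappa(v)-\kappa(u))\,dv\,du\in[c,C].$$
The first mean has $a$-derivative in $[c,C]$. Along its level curves, the second mean has $\Gamma$-derivative in $[c,C]$. So the map is a bijection of $\mathbb R^2$.

Evaluate everything at the preimage of $(x,y)$. Put $\rho=F^{-1}(y)-F^{-1}(x)$ and $\Xi=|\Gamma|+\|R\|_\infty$. Then $F(a)=x+O(\Xi)$ and $\mathcal J=\sigma(x)\sigma(y)+O(\Xi)$. By (4.2), Lemma 4.1 and (4.1), the joint density is the expectation over $R$ of
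$$\gamma_t(\Gamma)\Big\{\frac{\varphi(x)}{\sigma(y)}+O\Big((\Xi+\Delta)\Big(1+\frac{\Xi^2}\Delta\Big)\frac\omega s\Big)\Big\}.$$
The error term is $O((1+\|R\|_\infty/\sqrt\Delta)^3\omega/s)$, so its expectation is $O(\omega/s)$.

Taylor's formula gives $\rho=\Gamma+O(\Xi^2)$. The mean value theorem gives $\rho=c_*\Gamma+O(\|R\|_\infty)$ with $c_*\in[c,C]$. Fix a large constant $C_0$.

- If $|\rho|\le C_0\|R\|_\infty$, then $\Xi\le C\|R\|_\infty$, and $|\gamma_t(\Gamma)-\gamma_t(\rho)|\le C\|R\|_\infty^2/t$.
- Otherwise $\Gamma$ and $\rho$ have the same sign and $|\Gamma|\asymp|\rho|\asymp\Xi$. The difference is then at most $C\rho^2\sup_{|u|\ge c|\rho|}|\gamma_t'(u)|\le C$.

Thus $E\gamma_t(\Gamma)=\gamma_t(\rho)+O(1)$, and (4.3) gives (4.11).

*Step 4: smoothing.* By (4.10) with $\psi=1$ and $s'=s$, the density of $\tilde X_i$ is $\varphi+O(\alpha s^{-1/2}\omega)$ for both choices of $\alpha$. Up to the permitted error, $h^{-2}E_z(\xi_i-\xi_i')$ therefore equals
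$$\iint K_h(x-x')K_h(y-y')\,\varphi(x')\,\{p_t(y'|x')-p_t(y|x)\}\,dx'dy'.$$
Expand to second order in $y'$ and then in $x'$. By the symmetry of $K$ and Lemma 4.1, the integral is $O((h^2/\tau)(s\tau)^{-1/2}\omega)$. ∎

**The proof of Lemma 4.4.** (i) Let $\nu$ count the $i\in I$ with $|\tilde X_i-x|\le h$ and $|\tilde X_{i+k}-y|\le h$. For $i_1<\dots<i_q$ in $I$, the sequence
$$i_1,\dots,i_q,\ i_1+k,\dots,i_q+k$$
is increasing. Its middle gap is at least $k/2$, and each gap $i_{j+1}-i_j$ occurs twice. By the Markov property and Lemma 4.2(i),
$$E_z\binom\nu q\le C\frac{h^2}\Delta\,w\,\Big(\sum_{g=1}^k\min\Big\{1,\frac{Ch^2}{g\Delta}\Big\}\Big)^{q-1}\le(Cm)^q\varepsilon w .$$
Summing the binomial series gives $E_z(1+c/m)^\nu-1\le C\varepsilon w$. Since $Z\le C\nu/m$, the first bound follows.

Next let $\nu'$ count the $i\in I$ with $|\tilde X_i-x|\le h$, and put $m'=h\sqrt\tau/\Delta$. In the same way $E_z\binom{\nu'}q\le(Cm')^qw$, so $E_z\nu'^q\le C^qq!\,m'(1+m')^{q-1}w$. The second bound follows from $Z'\le Ch\nu'/(m\sqrt\tau)$.

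(ii) Two applications of Lemma 4.2(ii), with $\int K^2\ge1/2$, give $E_z\xi_i^2\ge ch^2/\tau$. For $\max\{1,h^2/\Delta\}\le g\le\ell/2$, four applications give
$$E_z\xi_i\xi_{i+g}\ge c\,\frac{h^2}\tau\,\frac{h^2}{g\Delta}.$$
After each application the process is within $h+L'\sqrt\Delta$ of $x$, which permits the next one.

Put $u=h^2/\Delta$, so that $k/u\to\infty$. Then
$$m^2E_zZ^2\ge cu\Big(1+u\sum_{u\vee1\le g\le\ell/2}\frac1g\Big)\ge c\,u\,m .$$
For $u<1$, the last step uses $u\log(1/u)\le1$. So $E_zZ^2\ge c\varepsilon$. By the Cauchy–Schwarz inequality,
$$(E_zZ^2)^2\le E_z[Z(Z\wedge1)]\;E_z[Z^2+Z^3],$$
and (i) completes the proof.

(iii) Equal indices contribute nothing. Suppose that index $i$ is near $x$ and index $i+g$ is near $x'$. Split according to whether $\operatorname{osc}_i<d/4$. Lemma 4.2(i) gives
$$P_z\big(|\tilde X_i-x|\le h,\ |\tilde X_{i+g}-x'|\le h\big)\le C\frac h{\sqrt\tau}\,\omega_\tau(x-z)\,\frac h{\sqrt{g\Delta}}\,\omega_{g\Delta}(d).$$
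The two later local means contribute a factor $Ch^2/\sqrt{\tau g\Delta}$. The product is at most $Ch^4\omega_\tau(x-z)/\{\tau(g\Delta+d^2)\}$. Sum over $i$ and $g$, and add the term with $x$ and $x'$ exchanged. ∎

**The proof of Lemma 4.5.** These are the usual exponential martingale bounds. In (i), expanding the exponential gives
$$E[e^{u(U_j-\bar U_j)}|\mathcal G_j]\le\exp(8a^2u^2v_j),\qquad |u|\le1/(4a).$$
Apply Markov's inequality to the resulting supermartingale in each residue class modulo 3. In (ii), use $E[e^{U_j}|\mathcal G_j]\le e^{2\bar U_j}$ and $E[e^{-U_j}|\mathcal G_j]\le e^{-\bar U_j/2}$. ∎

**The proof of Lemma 4.6.** Under the stationary law, the increments $\mathcal L_{j+1}-\mathcal L_j$ form a stationary ergodic sequence in $C(J_1)$.

The Barlow–Yor inequality [17] concerns a continuous semimartingale with martingale part $M$ and finite variation part $V$. It bounds the $L^2$ norm of the maximal local time by $C\|\langle M\rangle^{1/2}+\int|dV|\|_2$. Apply it on $[0,1]$ to $\phi(X)$, where $\phi\in C_c^2(D)$ is the identity on $J_2$. This shows that the increments have integrable supremum norm.

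By the ergodic theorem for integrable variables in a separable Banach space [18, Section 4.2], $\mathcal L_v/v\to\pi$ uniformly on $J_1$ almost surely. This event is shift invariant, and the law of $X_1$ is always absolutely continuous with respect to $\pi$. So the convergence holds for every initial law, which proves the first assertion.

By (4.2), a path started in $J_1$ stays within $\delta\sqrt s/2$ of its starting point on $[0,s]$ with probability at least $c$. Define
$$U_j=\frac1s\int_{js}^{(j+1)s}\omega_s(X_v-x)\,dv,\qquad U_j'=\frac1s\int_{js}^{(j+1)s}1\{|X_v-x|\le\delta\sqrt s/2\}\,dv .$$
Then
$$E[U_j|\mathcal F_{js}]\ge c\,\omega_s(X_{js}-x),\qquad E[U_j'|\mathcal F_{js}]\le C\,P\big(|X_{(j+1)s}-x|\le\delta\sqrt s\,\big|\,\mathcal F_{js}\big).$$
When $X_{js}\notin J_1$, the first inequality follows from $\omega_s(X_{js}-x)\le Cs\le C\inf\omega_s$.

On $\Omega_T$, the occupation formula gives $\sum_{j\le j_*}U_j\le CT/\sqrt s$ and $\sum_{j<j_*}U_j'\ge cT/\sqrt s$. Apply Lemma 4.5(ii) to $U_j$, to $U'_j$ and to the indicators, with $\lambda$ a small multiple of $T/\sqrt s$. ∎

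**The proof of Lemma 4.7.** Put $\Psi(z)=\varepsilon^{-1}E_z(A_0-A_0')$. The quantity to be bounded is $\Lambda^{-1}|\sum\Psi(X_{jb})|$. By Lemma 4.3,
$$|\Psi(z)|\le C\,\frac{h^2+\Delta}\tau\,\omega_\tau(z-x),$$
so the first bound follows from (4.6).

Now let $k$ be bounded. We first note that
$$E_z\omega_\tau(X_v-x)\le C\sqrt{\tau/v}\;\omega_v(z-x),\qquad \tau\le v\le s_0.\tag{4.12}$$
To see this, put $d=|z-x|\wedge1$. Values of $X_v$ outside $J_1$ contribute $O(\tau)$. On $J_1$, Lemma 4.1 and (4.1) handle the case $d\le\sqrt v$, and also the region $|X_v-x|\le d/2$. In the remaining case, $\omega_\tau(X_v-x)\le4\tau/d^2\le8(\tau/v)\omega_v(z-x)$.

Take $u=\lceil\min\{1/b,(\Lambda/\lambda)^{2/3}\}\rceil$ and $s=ub$. Group the terms as
$$U_l=\sum_{(l+1)u\le j<(l+2)u}\Psi(X_{jb}).$$
Expand $|U_l|^q$ over ordered indices and apply (4.12) repeatedly, using $1+\sum_{j\le u}j^{-1/2}\le C\sqrt u$. This gives
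$$E[|U_l|^q|\mathcal F_{ls}]\le q!\,(C\sqrt u)^q\,\omega_s(X_{ls}-x).$$
The first group and the last incomplete group obey this bound without the weight. Lemma 4.3 with $\alpha=\sqrt{\Delta/s}$ gives
$$|E[U_l|\mathcal F_{ls}]|\le C\sqrt u\,(h^2/\tau+u^{-1/2})\,\omega_s(X_{ls}-x).$$

By Lemma 4.6, these weights sum to at most $C\Lambda/\sqrt u$, up to probability $Ce^{-c\Lambda/\sqrt u}\le Ce^{-\lambda}$. Lemma 4.5(i) then yields, up to probability $Ce^{-\lambda}$,
$$\frac1\Lambda\Big|\sum\Psi(X_{jb})\Big|\le C\Big(\frac{h^2}\tau+\frac1{\sqrt u}+\sqrt{\frac{\lambda\sqrt u}\Lambda}+\frac{\lambda\sqrt u}\Lambda\Big).$$
Our choice of $u$ gives the second bound. ∎

**The proof of Lemma 4.8.** Fix $x,y\in J$. By Lemmas 4.4(i) and 4.5(i) and by (4.6), the following holds up to probability $Ce^{-\lambda}$: $S$ and $S'$ differ from $\sum E[A_j|\mathcal G_j]$ and $\sum E[A_j'|\mathcal G_j]$, respectively, by at most $C\sqrt{\lambda N}$.

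We have $(\lambda/\Lambda)^{1/3}=(\varepsilon\lambda/N)^{1/3}\le\varepsilon+\sqrt{\lambda/N}$. For bounded $k$ we also have $\varepsilon\le Ch^2/t$. Lemma 4.7 and (4.5) therefore give
$$\sqrt t\,|\hat f(x,y)-p_t(y|x)\hat\pi(x)|\le C\big(\beta_n+\sqrt{\lambda/N}\big).$$

Now take $y=x$. Lemmas 4.1 and 4.2(ii) give $E[A_j'|\mathcal G_j]\ge c\varepsilon$ whenever $|X_{jb}-x|\le\delta\sqrt b$. By (4.6), $S'\asymp N$ if $\lambda/N$ is small enough. This means $c\le\hat\pi(x)\le C$.

The functions $\hat f$, $\hat\pi$ and $p_t\hat\pi$ are Lipschitz with constant $Ch^{-3}$. Take a union bound over a grid of mesh $h^5$ in $J^2$. The error between grid points is $O(h^2)=O(\beta_n)$. ∎

**The proof of Lemma 4.9.** Fix $x\in J$ and take $y=x$. For $0\le j\le j_*+1$ define
$$V_j=1\wedge\frac1m\sum_{i=4\ell j+\ell+1}^{4\ell j+2\ell}\xi_i,\qquad \chi_j=1\Big\{\sum_{j'<j}w_{j'}\le C_1\Lambda\Big\},$$
$$\rho_j=1+\theta\chi_j\big(V_j-E[V_j|\mathcal G_j]\big).$$
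For larger $j$ put $V_j=0$ and $\rho_j=1$. Each $\rho_j\in[1/2,3/2]$ is $\mathcal G_{j+1}$-measurable and has conditional mean one given $\mathcal G_j$. So $\Pi_x=\prod\rho_j$ is the density of a probability measure $Q_x$ with respect to $P$.

*Step 1: second moments.* The conditional mean of $\rho_j(x)\rho_j(x')$ is at most
$$1+\theta^2\chi_j(x)\chi_j(x')\,E[V_j(x)V_j(x')|\mathcal G_j].$$
Dividing each factor by its conditional mean gives a martingale with mean one. Also $\sum\chi_jw_j\le C_1\Lambda+1$. Lemma 4.4(i) therefore gives
$$E\,\Pi_x\Pi_{x'}\le e^{C\theta^2N}\quad\text{for all }x,x'\in J.\tag{4.13}$$
For $d=|x-x'|\ge4h$, Lemma 4.4(iii) and (4.4) give
$$\log E\,\Pi_x\Pi_{x'}\le C\theta^2N\,\frac{\log(1+\tau/d^2)}{\log(1+\tau/h^2)}.$$
The ratio increases with $\tau$, because $u/((1+u)\log(1+u))$ decreases in $u$. Replace $\tau$ by $s_0$ and use $\theta^2N\le a\log(1/h)$. We obtain
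$$E\,\Pi_x\Pi_{x'}\le(1+s_0/d^2)^{Ca}.$$
By (4.13), this also holds for $d<4h$.

Hence the density of the mixture $\bar Q=|J|^{-1}\int_JQ_x\,dx$ has second moment at most
$$\Theta(a)=\frac1{|J|^2}\iint_{J^2}\Big(1+\frac{s_0}{|x-x'|^2}\Big)^{Ca}dx\,dx' .$$
This is finite for small $a$ and tends to one as $a\downarrow0$.

*Step 2: the estimator under $Q_x$.* If $U\ge0$ is $\mathcal G_{j+3}$-measurable, then $E_{Q_x}[U|\mathcal G_j]=E[U\rho_j\rho_{j+1}\rho_{j+2}|\mathcal G_j]$. Since $E[V_j|\mathcal G_j]\le C\varepsilon$,
$$1-C\theta\varepsilon+\tfrac14\theta\chi_{j+1}V_{j+1}\le\rho_j\rho_{j+1}\rho_{j+2}\le1+C\theta(V_j+V_{j+1}+V_{j+2}).$$
The sum defining $V_{j+1}$ is part of $A_j$, and $\chi_{j+1}$ is $\mathcal G_j$-measurable. Use Lemma 4.4(ii) for $A_j$. Use the Cauchy–Schwarz inequality and Lemma 4.4(i) for $A_j'$. We get
$$E_{Q_x}[A_j-A_j'|\mathcal G_j]\ge E[A_j-A_j'|\mathcal G_j]+c\theta\varepsilon\chi_{j+1}1\{|X_{jb}-x|\le\delta\sqrt b\}-C\theta\varepsilon\sqrt{\varepsilon_1}\,w_j.\tag{4.14}$$

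We now apply Lemma 4.7. For the first choice of $\beta_n$, take $\lambda=c\Lambda$. For the second, we have $\varepsilon=o(\theta)$, and we take $\lambda=\theta^2\Lambda\sqrt{\varepsilon\theta}$. In both cases $\lambda/(\theta^2N)\to\infty$, and the bound in Lemma 4.7 is $o(\theta)$.

By (4.13) and the Cauchy–Schwarz inequality, the part of $\Omega_T$ where that bound or (4.6) fails has $Q_x$-probability at most $Ce^{C\theta^2N-\lambda/2}\to0$. On the rest of $\Omega_T$, every $\chi_j$ equals one. Summing (4.14) there gives
$$\sum E_{Q_x}[A_j-A_j'|\mathcal G_j]\ge c\theta N,\qquad\text{while}\quad \sum E_{Q_x}[A_j'|\mathcal G_j]\le CN .$$

Since $\rho_j\rho_{j+1}\rho_{j+2}\le4$, the conditional moment bounds for $A_j$ and $A'_j$ remain valid under $Q_x$, and $E_{Q_x}A_*'\le C$. Lemma 4.5(i) with $\lambda=\theta\sqrt N\to\infty$ shows that the fluctuations around these sums are $o(\theta N)$.

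Thus $S-S'\ge c\theta N$ and $S'\le CN$ on $\Omega_T$, outside a set whose $Q_x$-probability tends to zero uniformly in $x$. By (4.5), these inequalities give $\hat p(x|x)/p_t(x|x)\ge1+c\theta$, and hence $\mathcal E_n(J)\ge c\theta$.

*Step 3: return to $P$.* For every event $A$ we have $\bar Q(A)^2\le\Theta(a)P(A)$. In particular $\bar Q(\Omega_T^c)\to0$, so Step 2 gives $\bar Q(\mathcal E_n(J)\ge c\theta)\to1$. Applying the same inequality to this event proves the lemma. ∎

**The proof of Theorem 3.1.** Clearly (a) implies (b).

*(c) implies (a).* Put $M=\lceil T/h\rceil\to\infty$. Then $N/\log M\to\infty$. This follows from (4.4) when $h\le T^{-1/4}$. Otherwise it follows from $N\ge c\sqrt T$.

Fix $\eta>0$ and take $\lambda=\sqrt{N\log M}$ in Lemma 4.8. Choose $k_0$ so large that the term $C\Delta/t$ is below $\eta/2$ for $k\ge k_0$. For $k<k_0$, use the second choice of $\beta_n$. For large $n$ we obtain
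$$\mathcal E_n(J)\le\eta\quad\text{and}\quad c\le\hat\pi\le C\text{ on }J,\qquad\text{up to probability }M^{-40}.\tag{4.15}$$

Along the indices with $\Delta\ge M^{-12}$ we have $n\le M^{13}$. The Borel–Cantelli lemma and Lemma 4.6 then show that the inequalities in (4.15) hold eventually, almost surely.

For the other indices, we compare with the estimator computed from the same path with the rounded parameters
$$\Delta'=M^{-12},\qquad n'=\lceil T/\Delta'\rceil,\qquad k'=\lceil\tau/\Delta'\rceil,\qquad h'=\lceil h/\Delta'\rceil\Delta'.$$
Since $h\ge M^{-1}$ and $\tau\ge M^{-2}$, the ratios $T'/T$, $\tau'/\tau$ and $h'/h$ tend to one, and $N'\ge cN$. So (4.15) holds for the rounded estimator. Each value of $M$ gives at most $CM^{37}$ distinct rounded estimators. The Borel–Cantelli lemma, applied to these distinct estimators, shows that they satisfy the inequalities in (4.15) eventually, almost surely.

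The process $\phi(X)$ from the proof of Lemma 4.6 has bounded Itô coefficients. Its oscillation on a given interval of length $4M^{-12}$ exceeds $M^{-4}$ with probability at most $Ce^{-cM^4}$. Almost surely, therefore, the following holds for all large $M$. If $u,v\le2M$, $|u-v|\le3M^{-12}$ and $X_u\in J_1$, then $|X_u-X_v|\le M^{-4}$.

Now write
$$\hat f(x,y)=\frac1T\int_0^TK_h(x-\tilde X_{\lceil v/\Delta\rceil})\,K_h(y-\tilde X_{\lceil v/\Delta\rceil+k})\,dv .$$
Every local mean is a value of $X$ in its own interval. So rounding changes $\hat f$ and $\hat\pi$ by $O(h^{-3}M^{-4})=O(1/M)$, uniformly on $J^2$. It changes $p_t$ by $O(\Delta'\tau^{-3/2})=o(1)$. Hence $\limsup\mathcal E_n(J)\le\eta$ almost surely. This proves (a), and also that $c\le\hat\pi\le C$ on $J$ eventually.

*(b) implies $h^2/t\to0$.* Suppose instead that $h/\sqrt t\to a\in(0,\infty]$ along a subsequence. Then $t\to0$. Choose a further subsequence and a sample point along which $\mathcal E_n(J)\to0$, and fix $x$ in the interior of $J$.

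By (4.3), the functions $u\mapsto\sqrt t\,\hat p(x+\sqrt t\,u|x)$ converge pointwise to the $N(0,\sigma^2(x))$ density. For large $n$ they have the form $K_{h/\sqrt t}*\nu_n$, with $\nu_n$ a probability measure. If $a=\infty$, they tend to zero, a contradiction.

If $a<\infty$, Scheffé's lemma shows that $(\nu_n)$ is tight. For a limit point $\nu$, the law $K_a*\nu$ is normal. By Cramér's theorem [19, Section XV.8], every convolution factor of a normal law is normal or degenerate. This is impossible for the compactly supported density $K_a$.

*(b) implies $r_n\to0$.* Suppose instead that $N\le C\log(1/h)$ along a subsequence. We may assume that $k$ is constant or tends to infinity, so that $\beta_n\to0$. If $N\to\infty$ along a further subsequence, Lemma 4.9 with a small constant $\theta$ contradicts (b).

It remains to treat bounded $N$. As a function of the bandwidth, $N(h)$ is continuous and increasing. At $h_1=\Lambda^{-1/4}\sqrt\tau$ it is at least $\sqrt\Lambda/2$. So we can choose $h'\in[h,h_1]$ with
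$$N(h')=\min\{\sqrt\Lambda/2,\ \log(1/h_1)\}\to\infty .$$
Write $K_h*K_{h'}=K^*_{2h'}$. The kernels $K^*$ satisfy Assumption 3 with uniformly bounded Lipschitz constants, so the lemmas apply to them.

On $J^2$ we have $|\hat f-p_t\hat\pi|\le t^{-1/2}\mathcal E_n(J)\hat\pi$. Convolve this inequality with $K_{h'}$ in both variables and use $|\nabla p_t|\le C/t$. On an interval $J'$ in the interior of $J$, the estimator with kernel $K^*$ and bandwidth $2h'$ then has normalized error at most
$$\mathcal E_n(J)+Ch'/\sqrt t ,$$
which tends to zero in probability. But $h'^2/t\to0$, $N(2h')\to\infty$ and $N(2h')\le4N(h')\le C\log(1/(2h'))$. This is the case already excluded. ∎

**The proof of Theorem 3.2.** For the bound in probability, take $\lambda=11\log(1/h)$ in Lemma 4.8. If $h\le n^{-a}$, take $\lambda=10\log(1/h)+2\log n=O(\log(1/h))$ and use the Borel–Cantelli lemma.

For (ii), take $\theta^2=a\log(1/h)/N\asymp a\,r_n^2$ in Lemma 4.9, and let $a\downarrow0$. ∎

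**The proof of Theorem 3.3.** Let $K^0(u)=(1-|u|)_+$ and $\eta\in(0,1)$. Let $k_j^+$ and $k_j^-$ be $\eta$ times the supremum and the infimum of $K$ on $[(j-1)\eta,(j+1)\eta]$. Then
$$\sum_jk_j^-K^0_{\eta h}(\cdot-j\eta h)\le K_h\le\sum_jk_j^+K^0_{\eta h}(\cdot-j\eta h).\tag{4.16}$$
Since $K$ is Lipschitz, $\sup_{[j,j+1]}K\le C(\int_{j-1}^{j+2}K)^{1/2}$. These bounds are summable, by the Cauchy–Schwarz inequality and the second moment condition. Therefore $\sum_jk_j^\pm\to1$ as $\eta\downarrow0$.

Outside $[-\delta/2,\delta/2]$ we have $K_h=o(1)$ uniformly. So we may restrict (4.16) to $|j\eta h|\le\delta$, after adding $o(1)$ on the right.

Let $\hat f^0,\hat\pi^0$ use the kernel $K^0$ and the bandwidth $\eta h$, for which (c) still holds. By the proof of Theorem 3.1, almost surely for large $n$,
$$c\le\hat\pi^0\le C,\qquad \hat f^0=(p_t+o(t^{-1/2}))\,\hat\pi^0\quad\text{uniformly on }J_1^2,$$
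with $c,C$ independent of $\eta$. The bound on $\hat\pi^0$ also holds with $2n$ observations. Hence the added $o(1)$ terms contribute $o(1)$ to $\hat f$ and $\hat\pi$.

Insert (4.16) into $\hat f$ and $\hat\pi$. For fixed $j,j'$,
$$\sqrt t\,\hat f^0(x-j\eta h,\,y-j'\eta h)=\sqrt t\,p_t(y|x)\,\hat\pi^0(x-j\eta h)+o(1)$$
uniformly on $J^2$, and all retained terms are uniformly bounded. Dominated convergence gives $\limsup\mathcal E_n(J)\le C\sum_j(k_j^+-k_j^-)$ almost surely for small $\eta$. Let $\eta\downarrow0$. ∎

**The proof of Corollaries 3.1 and 3.2.** At a fixed lag, Lemma 4.1 gives $p_t=p_{t_0}+O(\Delta)$, and
$$r_n^2\asymp\frac{\log(1/h)}{nh^2}+\frac{\log^2(1/h)}T .$$
For $k=1$, we have $r_n^2\asymp\sqrt\Delta\log(1/h)/(nh^2)$.

In the conditions on $nh^2$ we may replace $\log(1/h)$ by $\log n$. Indeed, both versions hold along indices with $h\ge n^{-1/4}$. Either version, with $h^2/t\to0$, forces $h\ge1/n$ eventually. Between these two values the logarithms are comparable. Theorems 3.1 and 3.2 now give the criteria and the rate.

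Finally, (4.3) implies $p_s(y|x)=\gamma_{\sigma^2(x)s}(y-x)+O(1)$ on $J^2$. Gaussian scaling gives the limit $\sqrt{3/2}$ and the bound for $\check p$. ∎

## 5. Examples

The model simulated in [9],
$$dX_t=-10X_t\,dt+\sqrt{0.1+(X_t-0.05)^2}\,dB_t,$$
satisfies Assumptions 1 and 2. So does $dX_t=-X_t(1+X_t^2)^{-1}dt+dB_t$, whose invariant law is the Cauchy law. The second model is excluded by the mixing condition of [9, Assumption 4]. We illustrate the results analytically, for either model and a kernel satisfying Assumption 3.

Let $\Delta=n^{-u}$ and $h=n^{-v}$, with $0<u<1$ and $v>0$. Assumption 8 of [9] requires $v<u/4$. The exact ranges of uniform strong consistency are as follows.

| Pairs | Target | Exact range |
|---|---|---|
| $k=\lceil t_0/\Delta\rceil$ | $p_{t_0}$ | $0<v<1/2$ |
| $k=1$, error multiplied by $\sqrt\Delta$ | $p_{2\Delta/3}$ | $u/2<v<1/2+u/4$ |

At a fixed lag, the choice $\Delta\asymp h^2\asymp(\log^2n/n)^{1/3}$ gives the almost sure uniform rate $(\log^2n/n)^{1/3}$. For consecutive pairs, the choice $h^6\asymp\Delta^{5/2}\log n/n$ gives
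$$\sqrt\Delta\sup_{J^2}|\check p-p_\Delta|=O_{a.s.}\Big(\sqrt\Delta+\Big(\frac{\log n}{n\sqrt\Delta}\Big)^{1/3}\Big).$$

The condition on the horizon is a separate restriction. Take $h=n^{-1/6}$ and $T=(\log n)^a$ with $a>0$. All the conditions of [9] on $n$, $\Delta$ and $h$ hold. Yet the fixed-lag estimator is uniformly consistent on $J^2$ if and only if $a>2$.

## 6. Conclusions

Under Assumptions 1–4, we have characterized uniform strong consistency of the kernel transition density estimator for integrated diffusion data. The criterion covers every bounded lag and every initial law, and it needs no mixing rate. When it holds and the bias bound is negligible, the same quantity $r_n$ gives the exact order of the error in probability.

The necessity statements concern this estimator with a compactly supported kernel, and they are not minimax lower bounds. The limiting constant in Theorem 3.2 and the null recurrent case are not treated here.
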